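\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\renewcommand{\thesection}{\Roman{section}}

\newcommand{\real}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf On the Spurious Fixed Points of Gradient Tracking\\ with Local Updates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

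\begin{abstract}
We study the limits of locally updated gradient tracking (LU-GT), in which $n$ agents take $T$ corrected gradient steps of size $\gamma$ per communication round. Tracking is meant to remove the bias caused by heterogeneous costs, and for $T=1$ every fixed point is a stationary point, whatever the step size. We ask whether this property survives local updates. For $L$-smooth, $\ell$-weakly convex costs and $\gamma\le 1/L$, we prove that it is lost at
\[
\gamma T=\frac{2}{\ell}+\Theta\Big(\frac{1}{\sqrt{\ell L}}\Big),
\]
independently of the network. Below this threshold, every limit is a consensual stationary point. Above it, there are problems in the plane with an attracting fixed point that is not stationary. After a further logarithmic increase of $\gamma T$, LU-GT converges to that point from any given distant initialization. The failure survives small perturbations and can occur with a strongly convex average cost. Finally, a small outer step size ensures convergence whenever $\gamma T<2/\ell$, but does not repair the method above the threshold.
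\end{abstract}

\section{Introduction}\label{sec:intro}

In decentralized learning, data are spread over agents that exchange messages only with their neighbors. We consider the problem
\begin{equation}\label{eq:problem}
\mathop{\text{minimize}}_{x\in\real^m}\quad f(x)\triangleq\frac1n\sum_{i=1}^n f_i(x),
\end{equation}
where agent $i$ alone has access to the smooth, possibly non-convex cost $f_i$.

Gradient Tracking (GT)~\cite{xu,next,diging} solves~\eqref{eq:problem} by moving each agent along a running estimate of the average gradient. It is an \emph{exact} method: if it converges at all, then the agents agree on a stationary point of $f$. This holds for every step size. A badly tuned run may oscillate or diverge, but it cannot settle on a wrong answer. Methods that take uncorrected local steps lack this property, since their fixed points are biased even for convex quadratics~\cite{fedsplit,malinovsky,charles}. Scaffold~\cite{scaffold} and FedLin~\cite{fedlin} add correction terms to address that bias.

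Nguyen, Alghunaim, Yuan and Uribe~\cite{lugt} introduced LU-GT, which runs GT but communicates only once every $T$ iterations. They proved an $O(1/N)$ rate over $N$ rounds for non-convex costs, and concluded that local updates leave the quality of the solution intact. Their step-size conditions keep the \emph{local horizon} $s=\gamma T$ below $1/(\sqrt{32}L)$, and make it shorter still as the mixing rate $\lambda$ approaches one. Liu, Lin, Koloskova and Stich~\cite{kgt} analyze a close variant with $s=O((1-\lambda)^2/L)$. For strongly convex $f$ and Hessian dissimilarity $\delta_H$, Wu, Li and Sun~\cite{wls} allow horizons up to order $\min\{(1-\lambda)/\delta_H,\ (1-\lambda)^2/(\lambda(L+\delta_H))\}$. Wang and Wang~\cite{wang} compute worst-case rates numerically for strongly convex costs.

In these works, exactness is a by-product of a convergence guarantee. They do not say what the method can converge \emph{to} at longer horizons. That regime matters: experiments with Scaffold suggest that training with long communication intervals violates conditions of the form $sL=O(1)$~\cite{eos}. Stochastic Scaffold is known to be biased~\cite{mangold}, but that bias comes from gradient noise. We therefore ask a question that, to our knowledge, has not been posed: \emph{with exact gradients, how many local updates can LU-GT take before it may converge to a wrong answer?}

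Our contributions are the following.
\begin{itemize}[leftmargin=*]
\item We prove that LU-GT is exact for $s\le 2/\ell+10^{-3}/\sqrt{\ell L}$, where $-\ell$ bounds the curvature of the costs from below. The condition involves neither the network nor any similarity between the costs.
\item We prove that, for every mixing matrix, attracting spurious fixed points appear once $s\ge 2/\ell+C/\sqrt{\ell L}$. Thus the constant $2$ and the order of the second term are both sharp. The examples are two-dimensional, which is the least possible dimension.
\item We show that $2/\ell$ also governs convergence when an outer step size is added. Below it, a small outer step gives an $O(1/N)$ rate, however large $sL$ is. Above the threshold, all small outer steps can fail.
\end{itemize}

The positive results rest on a bound for the time that gradient descent needs before its displacement can become orthogonal to its initial gradient. For convex functions this never happens, an elementary fact related to the self-contractedness of gradient trajectories~\cite{dls,gbr}. We find the sharp time for weakly convex functions.

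Section~\ref{sec:main} states the algorithm and the results. Section~\ref{sec:prelim} reduces exactness to a question about a single gradient trajectory. Section~\ref{sec:below} answers that question and proves the positive results. Section~\ref{sec:above} constructs the spurious fixed points.

\section{Assumptions, Algorithm and Main Results}\label{sec:main}

Bold symbols stack the vectors of the agents: $\x=\mathrm{col}\{x_i\}$ and $\nabla\f(\x)=\mathrm{col}\{\nabla f_i(x_i)\}$. We write $\bar x=\frac1n\sum_i x_i$ for the average, $\hat\x=\x-\one\otimes\bar x$ for the disagreement, and $\W=W\otimes I_m$. Norms are Euclidean, and $B(x,\rho)$ is a closed ball.

\begin{assumption}[Mixing matrix]\label{as:W}
There are $n\ge2$ agents. The matrix $W=[w_{ij}]$ is symmetric, nonnegative and doubly stochastic, and $\lambda\triangleq\nm{W-\frac1n\one\one^\top}<1$.
\end{assumption}

\begin{assumption}[Curvature]\label{as:f}
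Each $\nabla f_i$ is $L$-Lipschitz, and each $f_i$ is $\ell$-weakly convex, meaning that $f_i+\frac\ell2\nm{\cdot}^2$ is convex. Here $0<\ell\le L$.
\end{assumption}

Every $L$-smooth function satisfies Assumption~\ref{as:f} with $\ell=L$, which is the setting of~\cite{lugt}.

\begin{algorithm}[h]
\caption{LU-GT~\cite{lugt}}\label{alg}
\begin{algorithmic}[1]
\State Input: $\alpha,\eta>0$, an integer $T\ge1$, $\x^0=\one\otimes x^0$, $\y^0=\alpha\nabla\f(\x^0)$
\For{$k=0,1,2,\dots$}
\State $\W_k=\W$ if $T$ divides $k$, and $\W_k=\I$ otherwise
\State $\x^{k+1}=\W_k(\x^k-\eta\y^k)$
\State $\y^{k+1}=\W_k\big(\y^k+\alpha\nabla\f(\x^{k+1})-\alpha\nabla\f(\x^k)\big)$
\EndFor
\end{algorithmic}
\end{algorithm}

Set $\gamma=\eta\alpha$ and $s=\gamma T$. We observe the algorithm after each communication, through $\x_r=\x^{rT+1}$ and $\y_r=\y^{rT+1}/\alpha$. Let $\Phi_i(x,c)$ be the result of $T$ gradient steps of size $\gamma$ on $f_i+\ip{c}{\cdot}$, started at $x$. Section~\ref{sec:prelim} shows that $(\x_r,\y_r)$ follows the \emph{round map}
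\begin{equation}\label{eq:round}
\x^+=\W(\x-\beta\D),\qquad
\y^+=\W\big(\y+\nabla\f(\x^+)-\nabla\f(\x)\big),\qquad
D_i=x_i-\Phi_i\big(x_i,\,y_i-\nabla f_i(x_i)\big),
\end{equation}
with $\beta=1$. We also allow an outer step size $\beta\in(0,1]$, as in~\cite{next,scaffold,kgt}.

Throughout, states satisfy $\bar y=\frac1n\sum_i\nabla f_i(x_i)$. This identity holds initially and is preserved by~\eqref{eq:round}. A fixed point of~\eqref{eq:round} is \emph{exact} if $\y=\mathbf 0$ and $\x=\one\otimes x^\star$ with $\nabla f(x^\star)=0$. Otherwise it is \emph{spurious}. It is \emph{attracting} if all nearby states converge to it linearly.

\begin{theorem}[Exactness]\label{thm:exact}
Let Assumptions~\ref{as:W} and~\ref{as:f} hold, with $\gamma\le1/L$ and $\beta\in(0,1]$. If
\begin{equation}\label{eq:below}
s\le\frac2\ell+\frac{10^{-3}}{\sqrt{\ell L}},
\end{equation}
then every fixed point of~\eqref{eq:round} is exact. Moreover, whenever $\x_r$ converges, all agents converge to one stationary point of $f$. If the $f_i$ are convex, or if $m=1$, these conclusions hold for every $T$.
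\end{theorem}

\begin{theorem}[Spurious limits]\label{thm:spurious}
There is a universal constant $C$ with the following property. Let $W$ satisfy Assumption~\ref{as:W}, and let $0<\ell\le L$. There exist $\nu>0$ and coercive costs $f_1,\dots,f_n$ on $\real^2$, satisfying Assumption~\ref{as:f}, such that the following hold for $\beta=1$ and all $\gamma\le1/L$.
\begin{enumerate}[label=(\alph*)]
\item The round map has an attracting spurious fixed point $(\x^\circ,\y^\circ)$ whenever
\begin{equation}\label{eq:above}
s\ge\frac2\ell+\frac{C}{\sqrt{\ell L}}.
\end{equation}
\item If $\nm{x^0}\ge1$ and
\begin{equation}\label{eq:above2}
s\ge\frac2\ell+\frac{C}{\sqrt{\ell L}}+\frac CL\log\frac{n\nm{x^0}}{1-\lambda},
\end{equation}
then Algorithm~\ref{alg} satisfies $(\x_r,\y_r)\to(\x^\circ,\y^\circ)$ linearly, and $\nm{\nabla f}\ge\nu$ on the convex hull of $x_1^\circ,\dots,x_n^\circ$.
\item Statements (a) and (b) remain true for the costs $f_i+e_i$, provided each $e_i$ vanishes outside $B(0,\frac12)$ and $\nabla e_i$ has a small enough Lipschitz constant. The tolerance does not depend on $\gamma$, $T$ or $x^0$.
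\end{enumerate}
If $\operatorname{tr}W\ge1$ and $L/\ell\ge Cn^4$, the costs can be chosen so that $f$ is strongly convex.
\end{theorem}

The condition $\operatorname{tr}W\ge1$ holds for every positive semidefinite mixing matrix. It also holds for the Metropolis weights $1/(1+\max\{\deg i,\deg j\})$, which give $w_{ii}\ge1/n$.

Theorem~\ref{thm:exact} identifies the possible limits, but it does not assert convergence. The next result shows when an outer step size can supply it.

\begin{theorem}[Outer step size]\label{thm:outer}
Run~\eqref{eq:round} from $\x_0=\one\otimes x^0$ and $\y_0=\nabla\f(\x_0)$, with $\gamma\le1/L$ and $\beta\in(0,1]$.
\begin{enumerate}[label=(\alph*)]
\item Let Assumptions~\ref{as:W} and~\ref{as:f} hold. Suppose that $\Delta=f(x^0)-\inf f$ is finite, that $\theta=1-\ell s/2$ is positive, and that $\beta\le\theta(1-\lambda)^2/(32sL)$. Then, with $\zeta_0=\nm{\hat\y_0}^2$, every $N\ge1$ satisfies
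\[
\frac1N\sum_{r=0}^{N-1}\Big(\nm{\nabla f(\bar x_r)}^2+\frac{L^2}{n}\nm{\hat\x_r}^2\Big)
\le\frac{1+2sL}{\theta N}\Big(\frac{10\Delta}{\beta s}+\frac{26\,\zeta_0}{n\theta(1-\lambda)}\Big).
\]
\item For all $n\ge2$ and $0<\ell\le L$, there are coercive costs on $\real^2$ satisfying Assumption~\ref{as:f}, a ball of initial points, and $\beta_0,\nu>0$ with the following property. If $W$ satisfies Assumption~\ref{as:W}, $s$ satisfies~\eqref{eq:above}, and $\beta\lambda\le\beta_0(1-\lambda)$, then $\x_r$ converges and $\nm{\nabla f(\bar x_r)}=\nu$ for every $r$.
\end{enumerate}
\end{theorem}

\begin{rem}
For $\ell=L$, the threshold is $s=\Theta(1/L)$. There is no conflict with the theorem of~\cite{lugt}, whose parameters satisfy~\eqref{eq:below}. The fixed-point argument in that paper assumes that the whole sequence $\x^k$ converges. In Theorem~\ref{thm:spurious}, the models obtained after communication converge, while the local iterates retrace the same paths in every round.
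\end{rem}

\begin{rem}
For $W=\frac1n\one\one^\top$ and $\beta=1$, the map~\eqref{eq:round} is FedLin~\cite{fedlin} with equal local steps and no compression. The same threshold therefore applies to FedLin.
\end{rem}

\section{Preliminaries}\label{sec:prelim}

We first derive the round map and describe its fixed points. We then explain informally where the constant $2$ comes from.

\medskip\noindent\textbf{Transformation of Algorithm~\ref{alg}:}
The correction $\y^k/\alpha-\nabla\f(\x^k)$ does not change in an iteration with $\W_k=\I$. Hence it equals $\cc_r\triangleq\y_r-\nabla\f(\x_r)$ for $rT+1\le k\le(r+1)T$. During these $T$ iterations, agent $i$ runs gradient descent on $f_i+\ip{c_i}{\cdot}$, and its first gradient is $y_i$. The last iteration mixes the endpoints and sets $\y_{r+1}=\W(\cc_r+\nabla\f(\x_{r+1}))$. This is~\eqref{eq:round} with $\beta=1$. In terms of the correction, the tracking update reads
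\begin{equation}\label{eq:c}
\cc^+=\W\cc-(\I-\W)\nabla\f(\x^+),\qquad \bar c=0 .
\end{equation}

\noindent\textbf{Consensus and Optimality:}
At a fixed point, $\y=\W\y$, so $\y=\one\otimes g$ for some $g$. Averaging the equation $\x=\W(\x-\beta\D)$ gives $\sum_iD_i=0$. In particular,
\begin{equation}\label{eq:balance}
\sum_{i=1}^n\ip{g}{D_i}=0 .
\end{equation}
If $g=0$, then $\D=\mathbf 0$ and $\x=\W\x$, and the fixed point is exact. A spurious fixed point therefore requires a gradient trajectory with initial gradient $g\ne0$ and $\ip{g}{D_i}\le0$.

\medskip\noindent\textbf{Origin of the Threshold:}
A gradient flow that moves a distance $d$ in time $s$ lowers the cost by at least $d^2/s$. If the displacement is orthogonal to the initial gradient, then only negative curvature can account for this decrease, and it supplies at most $\ell d^2/2$. This suggests $s\ge2/\ell$. Near equality, the trajectory must drop quickly into a narrow, slightly curved valley and then follow it at constant speed. If agents follow such valleys in opposite directions, averaging puts them back on the valley wall where they started.

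\section{Analysis of Algorithm~\ref{alg} below the Threshold}\label{sec:below}

Lemma~\ref{lem:energy} is the basic energy estimate. Lemma~\ref{lem:angle} gives a quantitative angle bound up to time $2/\ell$, and Lemma~\ref{lem:beyond} shows that the angle stays acute slightly longer.

In all three lemmas, $\varphi$ is $L$-smooth and $\ell$-weakly convex, and $\gamma\le1/L$. We write
\[
z^{k+1}=z^k-\gamma g_k,\qquad g_k=\nabla\varphi(z^k),\qquad D^k=z^0-z^k,\qquad h=\gamma\ell\le1,\qquad \omega=\frac12+\frac1{2(1+h)}.
\]
Note that $\omega\ge\max\{\frac34,\,1-\frac h2\}$. One-step bounds such as~\eqref{eq:onestep} are familiar from the worst-case analysis of gradient descent~\cite{rgp}.

\begin{lemma}\label{lem:energy}
For $k\ge0$ and $k\ge1$, respectively,
\begin{align}
\varphi(z^k)-\varphi(z^{k+1})&\ge\frac\gamma2\nm{g_k}^2+\frac{\gamma}{2(1+h)}\nm{g_{k+1}}^2,\label{eq:onestep}\\
\ip{g_0}{D^k}+\frac\ell2\nm{D^k}^2&\ge\frac\gamma2\nm{g_0}^2+\omega\gamma\sum_{j=1}^{k-1}\nm{g_j}^2.\label{eq:energy}
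\end{align}
\end{lemma}

\begin{proof}
A convex, $L'$-smooth function $\psi$ satisfies~\cite[Theorem 2.1.5]{nesterov}
\[
\psi(x)-\psi(x')-\ip{\nabla\psi(x')}{x-x'}\ge\frac{1}{2L'}\nm{\nabla\psi(x)-\nabla\psi(x')}^2 .
\]
Take $\psi=\varphi+\frac\ell2\nm\cdot^2$, $L'=(1+h)/\gamma$, $x=z^k$ and $x'=z^{k+1}$. Then
\[
\varphi(z^k)-\varphi(z^{k+1})-\gamma\ip{g_{k+1}}{g_k}+\frac{\gamma h}2\nm{g_k}^2\ge\frac{\gamma}{2(1+h)}\nm{(1+h)g_k-g_{k+1}}^2 .
\]
Expanding the square gives~\eqref{eq:onestep}. Summing~\eqref{eq:onestep} shows that $\varphi(z^0)-\varphi(z^k)$ is at least the right side of~\eqref{eq:energy}. By weak convexity at $z^0$, it is at most the left side.
\end{proof}

\begin{lemma}\label{lem:angle}
If $\theta=1-\ell s/2\ge0$, then
\[
\ip{g_0}{D^T}\ge\max\Big\{\frac\gamma2\nm{g_0}^2,\ \ \frac{\theta}{2s}\nm{D^T}^2,\ \ \frac{\theta s}{2(1+2sL)}\nm{g_0}^2\Big\}.
\]
\end{lemma}

\begin{proof}
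Let $G'=\gamma\sum_{j=1}^{T-1}\nm{g_j}^2$ and $G=\gamma\nm{g_0}^2+G'$. By the Cauchy--Schwarz inequality,
\[
\frac\ell2\nm{D^T-\gamma g_0}^2\le\frac{h(T-1)}2G'=\Big(1-\theta-\frac h2\Big)G'\le(\omega-\theta)G'.
\]
Substitute $\nm{D^T}^2=\nm{D^T-\gamma g_0}^2+2\gamma\ip{g_0}{D^T}-\gamma^2\nm{g_0}^2$ into~\eqref{eq:energy} and divide by $1+h$. This gives
\[
\ip{g_0}{D^T}\ge\frac\gamma2\nm{g_0}^2+\frac{\theta G'}{1+h}\ge\frac{\theta G}2 .
\]
The first bound follows, and the second follows from $\nm{D^T}^2\le sG$. For the third, smoothness gives $\nm{g_{j+1}}\ge(1-\gamma L)\nm{g_j}$, so
\[
G\ge\gamma\nm{g_0}^2\sum_{j=0}^{T-1}(1-\gamma L)^{2j}\ge\frac{1-e^{-2sL}}{2L}\nm{g_0}^2\ge\frac{s\nm{g_0}^2}{1+2sL}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:beyond}
If $g_0\ne0$ and~\eqref{eq:below} holds, then $\ip{g_0}{D^T}>0$.
\end{lemma}

\begin{proof}
Suppose not, and replace $T$ by the first positive index with $\ip{g_0}{D^T}\le0$. Put $\epsilon_0=10^{-3}\sqrt{\ell/L}$. By Lemma~\ref{lem:angle}, we have $2<hT\le2+\epsilon_0$. Hence $J=T-1$ satisfies $J\ge2$ and $hJ/2\le\omega+\epsilon_0/2$.

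Let $a_k$ and $\tau_k$ be the components of $g_k$ and $D^k$ along $g_0/\nm{g_0}$, and let $g_k^\perp$ and $D^k_\perp$ be the orthogonal parts. Define
\[
A=\gamma\sum_{j<T}a_j^2,\qquad E_k=\gamma\sum_{j<k}\nm{g_j^\perp}^2,\qquad E=E_T .
\]
Since $g_0^\perp=0$, we have $\nm{D^k_\perp}^2\le\gamma(k-1)E_k$. Inequality~\eqref{eq:energy} becomes
\begin{equation}\label{eq:split}
a_0\tau_k+\frac\ell2\tau_k^2\ge\frac\gamma2a_0^2+\omega\gamma\sum_{j=1}^{k-1}a_j^2+\omega E_k-\frac\ell2\nm{D^k_\perp}^2 .
\end{equation}
We apply it at the end of the trajectory and then at its middle.

\emph{The end.} Since $\tau_{T-1}>0\ge\tau_T$, we have $|\tau_T|\le\gamma|a_{T-1}|$. The left side of~\eqref{eq:split} for $k=T$ is therefore at most $\gamma a_{T-1}^2/2$. Using $\omega\ge3/4$, we get
\begin{equation}\label{eq:end}
\frac A4+\omega E\le\frac\ell2\nm{D^T_\perp}^2\le\Big(\omega+\frac{\epsilon_0}2\Big)E .
\end{equation}
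Thus $0<A\le2\epsilon_0E$.

\emph{The middle.} Take $k=\lceil J/2\rceil+1$, so that $J/2\le k-1\le2J/3$. Splitting the sum that defines $D^T_\perp$ at $k$ gives
\[
\nm{D^T_\perp}\le\sqrt{\gamma J}\,\big(\sqrt{E_k}+\sqrt{E/2}\big).
\]
With~\eqref{eq:end}, this yields $\omega E\le(\omega+\epsilon_0/2)(\sqrt{E_k}+\sqrt{E/2})^2$, and so $E_k\ge E/12$. Now~\eqref{eq:split} gives
\begin{equation}\label{eq:middle}
a_0\tau_k+\frac\ell2\tau_k^2\ge\Big(\omega-\frac{hJ}{3}\Big)E_k\ge\frac{\omega-\epsilon_0}{3}E_k\ge\frac E{50}.
\end{equation}

\emph{The contradiction.} Smoothness gives $\nm{g_j-g_0}\le((1+\gamma L)^j-1)a_0$. Hence $a_j\ge a_0/2$ for $0\le j\le0.4/(\gamma L)$. These indices are below $T$, because $\gamma LT>2$. It follows that $a_0^2\le10LA$. Also $\tau_k^2\le\gamma TA\le2.1A/\ell$. The left side of~\eqref{eq:middle} is therefore at most
\[
\big(\sqrt{21L/\ell}+1.05\big)A\le6\sqrt{L/\ell}\cdot2\epsilon_0E=0.012\,E<\frac E{50}.\qedhere
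\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Consider a fixed point with $\y=\one\otimes g$ and $g\neq0$. Lemma~\ref{lem:beyond}, applied to $f_i+\ip{c_i}\cdot$, gives $\ip g{D_i}>0$ for every $i$. This contradicts~\eqref{eq:balance}, so every fixed point is exact.

For convex costs, $\ell$ may be taken arbitrarily small. For $m=1$, the bound $|g_{k+1}-g_k|\le|g_k|$ prevents the gradient from changing sign, so again $gD_i>0$.

Finally, suppose that $\x_r$ converges. Then $\bar y_r$ converges, and $\hat\y_r\to\mathbf 0$ because
\begin{equation}\label{eq:yrec}
\nm{\hat\y_{r+1}}\le\lambda\nm{\hat\y_r}+\lambda L\nm{\x_{r+1}-\x_r}.
\end{equation}
The round map is continuous, so the limit of $(\x_r,\y_r)$ is a fixed point.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:outer}(a)]
Given Lemma~\ref{lem:angle}, we can follow the usual argument for tracking with local descent directions~\cite{next}. For a sequence $\mathbf u_r$, write $\nm{\mathbf u}_N^2=\sum_{r<N}\nm{\mathbf u_r}^2$. Let $A=\sum_{r<N}\ip{\y_r}{\D_r}$. Lemma~\ref{lem:angle} gives
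\begin{equation}\label{eq:DA}
\nm\D_N^2\le\frac{2sA}\theta,\qquad\nm\y_N^2\le\frac{2(1+2sL)A}{\theta s}.
\end{equation}
From $\hat\x_0=\mathbf 0$ and $\nm{\hat\x_{r+1}}\le\lambda\nm{\hat\x_r}+\lambda\beta\nm{\D_r}$, we get $\nm{\hat\x}_N\le\lambda\beta\nm\D_N/(1-\lambda)$. Since $\nm{\x_{r+1}-\x_r}\le2\nm{\hat\x_r}+\beta\nm{\D_r}$, the sequence of increments has norm at most $2\beta\nm\D_N/(1-\lambda)$. Then~\eqref{eq:yrec} yields
\[
Q\triangleq\nm{\hat\y}_N+L\nm{\hat\x}_N\le\sqrt{\frac{\zeta_0}{1-\lambda}}+\frac{3\beta L}{(1-\lambda)^2}\nm\D_N .
\]
The tracking identity and smoothness give $\nm{\y-\one\otimes\nabla f(\bar x)}_N\le Q$.

Apply the descent lemma to $\bar x_{r+1}=\bar x_r-\beta\bar D_r$ and sum over $r<N$:
\begin{align*}
A&\le\frac{n\Delta}\beta+Q\nm\D_N+\frac{\beta L}2\nm\D_N^2
\le\frac{n\Delta}\beta+\sqrt{\frac{\zeta_0}{1-\lambda}}\,\nm\D_N+\frac{4\beta L}{(1-\lambda)^2}\nm\D_N^2\\
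&\le\frac{n\Delta}\beta+\frac{2s\zeta_0}{\theta(1-\lambda)}+\frac A4+\frac A4 .
\end{align*}
The last step uses~\eqref{eq:DA}, Young's inequality and the bound on $\beta$. Hence $A\le2n\Delta/\beta+4s\zeta_0/(\theta(1-\lambda))$. The same bounds give $Q^2\le2\zeta_0/(1-\lambda)+A/(3s)$. Therefore
\[
n\sum_{r<N}\nm{\nabla f(\bar x_r)}^2+L^2\nm{\hat\x}_N^2\le2\nm\y_N^2+3Q^2\le\frac{5(1+2sL)A}{\theta s}+\frac{6\zeta_0}{1-\lambda}.
\]
Insert the bound on $A$ and divide by $nN$.
\end{proof}

\section{Analysis of Algorithm~\ref{alg} above the Threshold}\label{sec:above}

Lemmas~\ref{lem:shape} and~\ref{lem:grad} describe a single curved valley. We then give each agent a copy, placed according to $W$. Lemma~\ref{lem:time} bounds the time needed to traverse a valley, and Lemma~\ref{lem:local} shows that the local phase contracts.

It suffices to treat $\ell=1$ and $L=10K$, where $K\ge K_0$ for a large universal constant $K_0$. Indeed, multiplying the costs by $\ell$ and dividing $\gamma$ by $\ell$ covers all $L/\ell\ge10K_0$. For smaller ratios, we use the costs built for $\ell'=L/(10K_0)<\ell$. Their threshold is $O(1/L)$, which is absorbed by the term $C/\sqrt{\ell L}$.

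Below, $K_0$ is enlarged as needed, all constants in $O(\cdot)$ are universal, and
\[
M=K^{1/4},\qquad\eps=K^{-1/2},\qquad\rho=K^{-3/4},\qquad\text{so that}\quad K\rho=M,\quad M\rho=\eps=M^{-2}.
\]

\noindent\textbf{One Valley:}
Fix $d\in[1,2]$. For $b\in[\frac14,2]$, put $u_1=d-b/K$. Define $v\in C^1(\real)$ as follows. It equals $2\eps$ near $-\infty$. Its derivative interpolates linearly between the points
\[
(-\rho-b/K,\,0),\qquad(-\rho,\,b),\qquad(\eps,\,b),\qquad(u_1,\,b+\eps-u_1),\qquad(d,\,0),
\]
and vanishes outside $[-\rho-b/K,\,d]$. Then $v(d)=bd-d^2/2+O(\eps)$. By continuity, we can fix
\begin{equation}\label{eq:b}
b=d/2+O(\eps)\quad\text{such that}\quad v(d)=0 .
\end{equation}
The function $v$ rises to $b^2/2+O(\eps)$ at $u=b+\eps$ and then falls to zero. Consequently $0\le v\le1$, $|v'|\le2$, and $v\ge2\eps$ on $(-\infty,d/2]$. On the four pieces, $v''$ equals $K$, $0$, $-1$, and a number in $(0,2K]$.

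Define nonnegative convex functions $H$, $S$ and $q$ by $H(0)=q(d)=0$ and
\[
H'(t)=\min\Big\{\max\{Kt,-M\},\frac M4\Big\},\quad
S(a)=\frac K2\Big(|a|-\frac1M\Big)_+^2,\quad
q'(u)=\begin{cases}-b+K(u+\rho),&u\le-\rho,\\-b,&-\rho\le u\le u_1,\\K(u-d),&u\ge u_1.\end{cases}
\]
For $x=(a,u)\in\real^2$, the valley is
\[
\varphi_d(a,u)=H\Big(a-\frac{v(u)}M\Big)+S(a)+q(u),\qquad
\nabla\varphi_d=\Big(H'+S',\ \ q'-\frac{H'v'}M\Big).
\]
It attains its minimum value $0$ at $z=(0,d)$. Its gradient is locally Lipschitz. Hessian bounds below hold almost everywhere, which implies the corresponding smoothness and convexity bounds by mollification. Let $\mathsf e_a$ and $\mathsf e_u$ be the coordinate vectors.

\begin{lemma}\label{lem:shape}
The function $\varphi=\varphi_d$ has the following properties.
\begin{enumerate}[label=(\roman*)]
\item It is $6K$-smooth, and $\nabla^2\varphi\succeq-\mathsf e_u\mathsf e_u^\top$. Moreover, $\nabla^2\varphi\succeq0$ for $u<\eps$, and $\nabla^2\varphi\succeq\frac K2\mathsf e_u\mathsf e_u^\top$ for $u<-\rho$.
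\item It is $K/4$-strongly convex on $B(z,\frac1{3K})$. If $\varphi(x)\le\frac1{200K}$, then $x\in B(z,\frac1{4K})$.
\item Let $|a|\le\rho$. Then $\partial_a\varphi\le K|a|$ for all $u$, and $\partial_a\varphi=-M$ for $u\le d/2$. On $B(0,\rho)$, we have $\nabla\varphi=(-M,0)$ and $\varphi\le10$.
\end{enumerate}
\end{lemma}

\begin{proof}
With $\mathsf n=(1,-v'/M)$, the Hessian is
\[
\nabla^2\varphi=H''\,\mathsf n\mathsf n^\top+S''\,\mathsf e_a\mathsf e_a^\top+\Big(q''-\frac{H'}Mv''\Big)\mathsf e_u\mathsf e_u^\top .
\]
Recall that $H'/M\in[-1,\frac14]$. The last coefficient lies in $[K/2,3K]$ for $u<-\rho$ and for $u>u_1$. It is zero on $(-\rho,\eps)$, and it lies in $[-1,\frac14]$ on $(\eps,u_1)$. This proves (i).

On $B(z,\frac1{3K})$, we have $u>u_1$ and $|a-v/M|<\rho/4$, so $H''=K$. Thus $\nabla^2\varphi\succeq K\mathsf n\mathsf n^\top+\frac K2\mathsf e_u\mathsf e_u^\top\succeq\frac K4I$ there. If $\varphi\le\frac1{200K}$, the terms $q$ and $H$ force both $|u-d|$ and $|a-v/M|$ to be at most $\frac1{10K}$. Since $v\le2|u-d|$, we get $|a|\le\frac1{5K}$. This proves (ii).

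If $|a|\le\rho$, then $S'=0$ and $\partial_a\varphi\le H'(a)\le K|a|$. If also $u\le d/2$, then $v/M\ge2\rho$, so $H'=-M$. For $|u|\le\rho$, it follows that $\partial_u\varphi=q'+v'=0$ and $\varphi\le M\rho+1+b(d+\rho)\le10$.
\end{proof}

\begin{lemma}\label{lem:grad}
Let $\varphi=\varphi_d$ and $G=\nm{\nabla\varphi}^2$. Then
\begin{equation}\label{eq:KL}
G\ge\frac{K\varphi}{12}\ \text{ if }\varphi\ge10,\qquad
G\ge\frac1{16\eps}\ \text{ if }\varphi>bd+2\eps,\qquad
G\ge\min\Big\{\frac{K\varphi}2,\frac{b^2}{1+4\eps}\Big\}\ \text{ everywhere}.
\end{equation}
\end{lemma}

\begin{proof}
Since $0\le v\le1$, the numbers $H'$ and $S'$ never have opposite signs. Hence $|H'|+|S'|=|\partial_a\varphi|$, and
\[
|q'|\le|\partial_u\varphi|+\frac2M|\partial_a\varphi|\le\sqrt{(1+4\eps)G}.
\]
We also have $S=S'^2/(2K)$ and $q\le b(d+\rho)+q'^2/(2K)$.

If $|H'|<M/4$, then $H=H'^2/(2K)$, and so
\begin{equation}\label{eq:unsat}
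\varphi\le b(d+\rho)+2G/K .
\end{equation}
Otherwise $M\le4\sqrt G$, and $H\le M|a|+1\le2+M|S'|/K\le2+4G/K$. In both cases $\varphi\le5+6G/K$, which gives the first bound.

If $G<1/(16\eps)=M^2/16$, then~\eqref{eq:unsat} applies and yields $\varphi\le bd+2\eps$. This is the second bound. If $G<b^2/(1+4\eps)$, then in addition $|q'|<b$. In that case $u>u_1$ and $q=q'^2/(2K)$, so $\varphi\le2G/K$.
\end{proof}

\noindent\textbf{Placement on the Network:}
Let $\xi\in\real^n$ have $\lceil n/2\rceil$ entries equal to $-1$ and $\lfloor n/2\rfloor$ entries equal to $\lceil n/2\rceil/\lfloor n/2\rfloor$, in any order. Then $\sum_i\xi_i=0$ and $|\xi_i|\in[1,2]$. Define
\[
(z_i)_{i}=(I-W)^\dagger\xi,\qquad p_i=\sum_jw_{ij}z_j,\qquad\text{so that}\quad z_i-p_i=\xi_i .
\]
We identify $p_i$ and $z_i$ with the points $(0,p_i)$ and $(0,z_i)$. Their norms are at most $P=2\sqrt n/(1-\lambda)$. With $\sigma_i=\operatorname{sign}\xi_i$, the function
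\[
\phi_i(a,u)=\varphi_{|\xi_i|}\big(a,\ \sigma_i(u-p_i)\big)
\]
is a valley that leads from $p_i$ to $z_i$.

We next make the costs agree far from the origin. The deviation $\psi_i=\phi_i-\frac K2\nm\cdot^2$ satisfies $\nm{\nabla\psi_i}=O(KP)$ and $|\psi_i(x)|=O(KP(\nm x+P))$. Let $R=C_1P$ for a large universal constant $C_1$. Let $\chi(x)=\chi_0(\nm x/R)$, where $\chi_0$ is a fixed smooth function with values in $[0,1]$, equal to $1$ on $[0,2]$ and to $0$ on $[3,\infty)$. The costs are
\begin{equation}\label{eq:costs}
f_i(x)=\frac K2\nm x^2+\chi(x)\psi_i(x)+\frac K2(\nm x-R)_+^2 .
\end{equation}
The terms of $\nabla^2f_i$ that contain derivatives of $\chi$ have norm $O(K/C_1)$. The last summand of~\eqref{eq:costs} is convex and $K$-smooth, with Hessian at least $\frac K2I$ for $\nm x\ge2R$. For large $C_1$, we obtain the following facts.
\begin{enumerate}[label=(F\arabic*)]
\item $f_i=\phi_i$ on $B(0,R)$. Also $\nabla^2f_i\succeq\nabla^2\phi_i$ on $B(0,2R)$, and $\nabla^2f_i\succeq\frac K4I$ outside that ball. Each $f_i$ is $8K$-smooth and $1$-weakly convex.
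\item For $\nm x\ge R$, we have $\frac K4\nm x^2\le f_i\le2K\nm x^2$ and $\nm{\nabla f_i}\ge\frac K2\nm x$. Hence~\eqref{eq:KL} holds for $f_i$ on all of $\real^2$. On $B(0,3R)$, we have $f_i\le18KR^2$.
\item For $\nm x\ge3R$, every agent has the same gradient $\kappa(x)x$, with $\kappa(x)\in[K,2K]$.
\end{enumerate}

\begin{lemma}[Travel time]\label{lem:time}
There is a universal $C_2$ with the following property. Let $\gamma\le1/(10K)$, $A\ge10$ and $f_i(x)\le A$. The $k$-th iterate of gradient descent on $f_i$ from $x$ lies in $B(z_i,\frac1{4K})$ whenever
\[
\gamma k\ge t(A)\triangleq2+C_2\eps+\frac{C_2}K\log A .
\]
\end{lemma}

\begin{proof}
We combine~\eqref{eq:onestep} with~\eqref{eq:KL} in four phases. Each step takes time $\gamma\le1/K$, and $\omega=1-O(1/K)$.

While $f_i\ge10$, each step multiplies $f_i$ by at most $1-\gamma K/24$. This phase takes time $O(K^{-1}\log A)$. Then, while $f_i>bd+2\eps$, each step lowers $f_i$ by at least $\gamma/(32\eps)$. This takes time $O(\eps)$.

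The third phase lasts until $f_i<3/K$. At both endpoints of every step but the last, the squared gradient norm is at least $b^2/(1+4\eps)$. Using both terms of~\eqref{eq:onestep}, and then~\eqref{eq:b}, the phase takes time at most
\[
\frac{(bd+2\eps)(1+4\eps)}{\omega b^2}+\gamma=2+O(\eps).
\]
Once $f_i<3/K$, we have $\nm{\nabla f_i}^2\ge Kf_i/20$. After a further time $O(1/K)$, the value is at most $1/(200K)$, and it stays so. Lemma~\ref{lem:shape}(ii) finishes the proof.
\end{proof}

From now on, $\Phi_i$ refers to the perturbed cost $f_i+e_i$. We assume that $e_i$ vanishes outside $B(0,3R)$, and that $\nabla e_i$ is $\delta$-Lipschitz with $\nm{\nabla e_i}\le\delta$. The choice $e_i=0$ is allowed. We first take $\delta'>0$ small enough, and then $\delta\in(0,\delta']$ small enough. Both depend only on $K$, $n$ and $\lambda$. Put $t_1=t(10)+1/K\le3$ and $B_i=B(z_i,\frac1{3K})$.

\begin{lemma}[Local phase]\label{lem:local}
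Let $\gamma\le1/(10K)$ and $s\ge t_1+40/K$. For $x,x'\in B(p_i,\rho)$ and $\nm c,\nm{c'}\le\delta'$, we have $\Phi_i(x,c)\in B_i$ and
\begin{align}
\nm{\Phi_i(x,c)-z_i}&\le\frac{e^{-K(s-t_1)/5}}{3K}+\frac{10\delta'}K,\label{eq:close}\\
\nm{\Phi_i(x,c)-\Phi_i(x',c')}&\le\frac14\nm{x-x'}+\nm{c-c'}.\label{eq:lip}
\end{align}
Moreover, $\Phi_i(x,0)\in B_i$ whenever $\nm x\ge3R$ and $s\ge t(18KR^2)+\big(2+\log(\nm x/R)\big)/K$.
\end{lemma}

\begin{proof}
A gradient step on $f_i$ is $(1+\gamma)$-Lipschitz. Adding $e_i+\ip c\cdot$ changes the step by at most $2\gamma\delta'$. After $k$ steps, the perturbed and unperturbed trajectories therefore differ by at most $2\delta'e^{\gamma k}$. Let $k_1$ be the first index with $\gamma k_1\ge t(10)$, so that $\gamma k_1\le t_1$. By Lemmas~\ref{lem:shape}(iii) and~\ref{lem:time}, the perturbed trajectory is in $B_i$ at step $k_1$ if $\delta'$ is small.

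On $B_i$, the perturbed cost is $K/5$-strongly convex. Its gradient step is $(1-\gamma K/5)$-Lipschitz there, and it moves $z_i$ by at most $2\gamma\delta'$. For $\delta'\le1/30$, the step maps $B_i$ into itself. Iterating gives~\eqref{eq:close}.

Each of the first $k_1$ perturbed steps is $(1+2\gamma)$-Lipschitz in the point and $\gamma$-Lipschitz in $c$. At step $k_1$, the two trajectories in~\eqref{eq:lip} are thus within $e^6(\nm{x-x'}+3\nm{c-c'})$ of each other. The remaining steps multiply this distance by at most $e^{-8}$ and add at most $5\nm{c-c'}/K$. This proves~\eqref{eq:lip}.

Finally, let $\nm x\ge3R$ and $c=0$. By (F3), the trajectory enters $B(0,3R)$ within time $(1+\log(\nm x/R))/K$. From there, we repeat the first two paragraphs with $t(18KR^2)$ in place of $t(10)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:spurious}]
We prove (a) and (b) for the perturbed costs, with the condition $\nm{x^0}\ge6R$. Replacing every cost $F(x)$ by $F(6Rx)/(6R)^2$ then gives (a)--(c) as stated. This rescaling preserves curvature bounds and only rescales the trajectories.

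\emph{An attracting fixed point.} Condition~\eqref{eq:above} ensures $s\ge t_1+40/K$. Consider the compact set of states
\[
\mathcal N=\big\{(\x,\cc):\ x_i\in B(p_i,\rho)\text{ for all }i,\quad\bar c=0,\quad\nm\cc\le\delta'\big\}.
\]
For a state in $\mathcal N$, Lemma~\ref{lem:local} and the identity $p_i=\sum_jw_{ij}z_j$ give
\begin{equation}\label{eq:return}
\nm{x_i^+-p_i}\le\sum_jw_{ij}\nm{\Phi_j(x_j,c_j)-z_j}\le\frac1{3K}<\rho .
\end{equation}
By Lemma~\ref{lem:shape}(iii), $\nabla f_i(x_i^+)=(-M,0)$ for every $i$. The matrix $\I-\W$ annihilates this common vector, so~\eqref{eq:c} becomes
\[
\cc^+=\W\cc-(\I-\W)\,\mathrm{col}\{\nabla e_i(x_i^+)\}.
\]
Thus $\nm{\cc^+}\le\lambda\delta'+2\sqrt n\,\delta<\delta'$ for small $\delta$. The round map sends $\mathcal N$ into its interior relative to the state space.

For two states in $\mathcal N$, inequality~\eqref{eq:lip} gives
\[
\nm{\x^+-\x'^+}\le\tfrac14\nm{\x-\x'}+\nm{\cc-\cc'},\qquad
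\nm{\cc^+-\cc'^+}\le\lambda\nm{\cc-\cc'}+2\delta\nm{\x^+-\x'^+}.
\]
In the norm $\nm\x+\frac2{1-\lambda}\nm\cc$, the Lipschitz constant is at most $\frac{1+\lambda}2+O(\frac\delta{1-\lambda})<1$. Hence $\mathcal N$ contains a unique fixed point. It is an interior point, and it attracts all of $\mathcal N$ linearly. It is spurious because $\nm{\bar y^\circ}\ge M-\delta>0$.

\emph{Convergence from a distant start.} Let $\nm{x^0}\ge6R$. By (F3), iteration $k=0$ takes all agents to a common point $x^1$ with $3R\le\nm{x^1}\le\nm{x^0}$. Their gradients agree at $x^1$, so $\cc_0=\mathbf 0$. Since $K^{-1}\log K=O(\eps)$, the horizon required by the last part of Lemma~\ref{lem:local} is
\[
2+O(\eps)+O\Big(\frac1K\log\frac{n\nm{x^0}}{6R(1-\lambda)}\Big),
\]
which~\eqref{eq:above2} provides. Each agent therefore ends its first local phase in $B_i$. Inequality~\eqref{eq:return} and the bound on $\cc^+$ apply again, and they show that $(\x_1,\cc_1)\in\mathcal N$.

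\emph{The limit is not stationary.} Let $i$ maximize $z_i$, and let $j$ minimize $z_j$. Then $p_i,p_j\in[z_j,z_i]$, so $\sigma_i=1$ and $\sigma_j=-1$. If $u\le(z_i+z_j)/2$, then $u-p_i\le|\xi_i|/2$. Otherwise $p_j-u\le|\xi_j|/2$. By Lemma~\ref{lem:shape}(iii), at every point $(a,u)$ with $|a|\le\rho$, some $\phi_k$ has $\partial_a\phi_k=-M$, and all the others have $\partial_a\phi_k\le K|a|$.

Condition~\eqref{eq:above2} ensures $s\ge t_1+5K^{-1}\log n$. By~\eqref{eq:close} and~\eqref{eq:return}, the convex hull of the points $x_k^\circ$ lies in $B(0,R)\cap\{|a|\le1/(nK)\}$ when $\delta'\le1/(15n)$. On this set, the $a$-derivative of the average perturbed cost is at most
\[
-\frac Mn+\frac1n+\delta\le-\frac M{2n}.
\]

\emph{A strongly convex average.} Suppose that $\operatorname{tr}W\ge1$ and $K\ge16n^4$. Let $\lambda_2,\dots,\lambda_n$ be the eigenvalues of $W$ on $\one^\perp$. Over a uniformly random ordering of the entries of $\xi$, the mean of $\xi\xi^\top$ is $\frac{\nm\xi^2}{n-1}(I-\frac1n\one\one^\top)$. The mean of $\sum_k\xi_kp_k=\xi^\top W(I-W)^\dagger\xi$ is therefore
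\[
\frac{\nm\xi^2}{n-1}\sum_{k=2}^n\frac{\lambda_k}{1-\lambda_k}\ge\frac{\nm\xi^2}{n-1}\sum_{k=2}^n\lambda_k\ge0 .
\]
Choose an ordering with $\sum_k\xi_kp_k\ge0$. Given $u$, set $\tilde u_k=\sigma_k(u-p_k)$. Then $\sum_k|\xi_k|\tilde u_k=-\sum_k\xi_kp_k\le0$.

If some $\tilde u_k<-\rho$, then Lemma~\ref{lem:shape}(i) gives $\sum_k\nabla^2\phi_k\succeq(K/2-n)\mathsf e_u\mathsf e_u^\top\succeq0$. Otherwise, the weighted sum above forces $\tilde u_k\le2(n-1)\rho<\eps$ for every $k$, and each $\nabla^2\phi_k$ is positive semidefinite. By (F1), $f$ is convex.

Now take $e_i=\frac\mu2\chi\nm\cdot^2$ with a small $\mu>0$. This is an admissible perturbation. It adds $\mu I$ to each Hessian on $B(0,2R)$. Elsewhere it changes the Hessians by $O(\mu)$, and they were at least $\frac K4I$ there. The new costs satisfy Assumption~\ref{as:f}, and their average is strongly convex. For small $\mu$, there is still room for the perturbations in (c).
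\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:outer}(b)]
Use the unperturbed costs~\eqref{eq:costs} built for the matrix $\frac1n\one\one^\top$, so that $p_i=0$ and $z_i=\xi_i$. Run them with an arbitrary $W$. Take $\nm{x^0}\le\rho/2$ and $\beta_0=\rho/(4\sqrt n)$.

Suppose that all agents are in $B(0,\rho)$ at rounds $0,\dots,r-1$. Their gradients agree there, so the corrections in these rounds are zero. By Lemma~\ref{lem:local}, the endpoints of the local phase in round $j$ are $\z+\mathbf o_j$, where $\z=\mathrm{col}\{z_i\}$ and each block of $\mathbf o_j$ has norm at most $\frac1{3K}\le\frac\rho2$. Hence
\[
\x_r=\Big[(1-\beta)^r\x_0+\beta\sum_{j<r}(1-\beta)^j\W^{j+1}\mathbf o_{r-1-j}\Big]+\beta\sum_{j<r}(1-\beta)^j\W^{j+1}\z .
\]
Each block of the bracket is a convex combination of points of $B(0,\rho/2)$. Since $\bar z=0$, the last sum has norm at most $2\sqrt n\,\beta\lambda/(1-\lambda)\le\rho/2$. By induction, all agents stay in $B(0,\rho)$, where $\nm{\nabla f}=M$. Finally,~\eqref{eq:lip} gives $\nm{\x_{r+1}-\x_r}\le(1-\frac34\beta)\nm{\x_r-\x_{r-1}}$, so $\x_r$ converges.
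\end{proof}

\begin{rem}
The failure arises because LU-GT tracks only the gradient at the start of each local phase. The method $K$-GT~\cite{kgt} instead updates $\cc^+=\cc-(\I-\W)\D/s$. At its fixed points, the $D_i$ are equal and sum to zero, so $\D=\mathbf 0$. By~\eqref{eq:onestep}, every $\nabla f_i(x_i)+c_i$ then vanishes, and the fixed point is exact for all $T$. The two tracking rules thus differ in their possible limits even without noise.
\end{rem}

\section{Conclusions}\label{sec:concl}

Local updates preserve the exactness of gradient tracking up to the horizon $\gamma T=2/\ell+\Theta(1/\sqrt{\ell L})$, and in the worst case no further. The horizon depends on the curvature of the individual costs and not on the network. Past it, LU-GT can converge linearly and stably to a non-stationary point, even when the average cost is strongly convex. Below $2/\ell$, a small outer step size guarantees an $O(1/N)$ rate, although our bound does not show a saving in communication.

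We have not determined the constant in the second term of the threshold. For $\ell=L$, the threshold is therefore known only up to a universal factor. Our examples are worst-case constructions, and it remains open how often such fixed points arise in learning problems.

\end{document}
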